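\documentclass{llncs}
\usepackage{amsmath,amssymb,float}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\renewenvironment{proof}{\noindent{\bf Proof:}\ }{\qed\par\vskip 2mm}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}

\title{The Price of Determinism for Lightweight Coloring\\
when Each Edge Is Stored Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove two results on deterministic coloring with all-to-all communication,
for $n$-node graphs of maximum degree $\Delta$ in which each edge is initially
known to only one endpoint. (I) If $\Delta\le n^{1/20}$ and nodes broadcast
$b\ge\log n$ bits per round on average, then every $r$-round algorithm needs
$\Delta^2/b^{O(r)}$ colors. (II) If $b\ge\log^9 n$ and $r\ge3$, then
$O(\Delta+\Delta^2/b^{\Omega(r)})$ colors suffice. So for $\Delta=n^c$ with
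$0<c\le1/20$, and for polylogarithmic $b\ge\log^9n$, deterministic
$O(\Delta)$-coloring takes $\Theta(\log n/\log\log n)$ rounds. With randomness it
takes two.

The bounds carry over to MapReduce. For the same degrees, suppose that the lists
of stored edges are spread over $p$ machines, $\Delta^{20}\le p\le n$, and that
$K$ words may change machine per round, $n\log^4n\le K\le n^2$. Then deterministic
$O(\Delta)$-coloring takes $\Theta(\log n/\log(K/p))$ rounds. The lower bounds are
unconditional and allow unlimited local computation. They do not cover inputs in
which both endpoints already know every edge.
\end{abstract}

\section{Introduction}

In the \textit{Congested Clique}, $n$ nodes compute in synchronous rounds, and any
two of them can exchange $O(\log n)$ bits per round. Distance plays no role in this
model, and coloring is as fast as it could be: a $(\Delta+1)$-coloring can be found
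in $O(1)$ rounds with randomness \cite{CFGUZ} and also without it \cite{CDP}. If only
rounds are counted, determinism costs nothing.

In \textit{MapReduce} \cite{KSV}, one also cares how much data is shuffled. Hegeman
and Pemmaraju \cite{HP} connected the two models by simulating
\textit{lightweight} Congested Clique algorithms in MapReduce. These are algorithms
with bounded memory and a bounded number of point-to-point messages; broadcasts are
not charged. A MapReduce input contains each edge once, so their simulation begins
with an Initialization stage that sends every edge to the machines of both
endpoints. This shuffles the entire graph.

Their main example does not need that stage. Algorithm \textsc{HighDegCol} \cite{HP}
splits the nodes at random into about $\Delta/\log n$ groups and gives each group its
own palette. Only the $O(n\log n)$ edges inside groups matter, and whoever holds an
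edge can tell whether it is one of them. All other edges can stay where they are.
This suggests a question: \textit{can a deterministic algorithm also color in $O(1)$
rounds while leaving almost all edges in place?} We show that it cannot when the
edges are spread over many machines, and we determine how many rounds it needs.

\subsection{Models}

\paragraph{The Input.} The node set is $V=\{1,\ldots,n\}$, and a bound $\Delta\ge2$ on
the maximum degree is known. Each node $v$ has a \textit{list} $A_v$ of some of its
neighbors. Every edge $\{u,v\}$ is \textit{stored once}: exactly one of $u\in A_v$ and
$v\in A_u$ holds. Throughout, $\log$ has base $2$ and $\ell=\lceil\log n\rceil$.

\paragraph{The Blackboard Model.} In each round, all nodes simultaneously write a
binary string, possibly empty, on a public blackboard. A node's string depends on
its ID, its list, and who wrote what in earlier rounds. An algorithm has
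\textit{bandwidth} $b$, an integer, if on every input at most $nb$ bits are written
per round. At the end each node outputs its color.

Every message can be posted together with its destination. So a Congested Clique
algorithm for such inputs that uses broadcasts and at most $K$ other messages per
round is a blackboard algorithm of bandwidth $O((1+K/n)\log n)$. The random
partition of \textsc{HighDegCol} gives an $O(\Delta)$-coloring with high probability
in two rounds of bandwidth $O(\log^2n)$: nodes write their groups, and then their
stored edges inside groups.

\paragraph{The MapReduce Model.} There are $p$ machines. The lists are assigned to
them in a fixed way, without being split, and each machine gets at least one. A
machine may keep data from one round to the next at no charge. An algorithm has
\textit{shuffle volume} $K$ if in each round at most $K$ words of $O(\log n)$ bits
pass between different machines. The color of each node is output by one machine.

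\subsection{Contributions}

The main result is Theorem~\ref{thm:lower}. For $n\ge\Delta^{20}$ and $b\ge\log n$,
a deterministic $r$-round blackboard algorithm needs $\Delta^2/b^{100r}$ colors
when each edge is stored once. This holds even if a fixed public rule says which
endpoint stores each edge. Theorem~\ref{thm:upper} matches the bound up to the
constant in the exponent, down to $O(\Delta)$ colors, for $b\ge\log^9n$ and $r\ge3$.
In this range the palette starts at about $\Delta^2$, and each round divides it by
$b^{\Theta(1)}$.

Take $\Delta=n^c$ with $0<c\le1/20$, and allow as many as $\Delta^{1.99}$ colors. A
deterministic Congested Clique algorithm that starts with each edge stored once
then needs $\Omega(\log n/\log\log n)$ rounds if it sends
$n\cdot\mathrm{poly}(\log n)$ messages per round. It needs $n^{1+\Omega(1)}$ messages
if it runs in $O(1)$ rounds. Both statements hold with broadcasts free of charge.
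Theorem~\ref{thm:mr} gives the corresponding tight tradeoff between MapReduce
rounds, machines and shuffle volume.

As far as we know, no superconstant round lower bound was known for
$O(\Delta)$-coloring or $(\Delta+1)$-coloring with all-to-all communication of
$n\cdot\mathrm{poly}(\log n)$ bits per round, even when the edges may be partitioned
among the players arbitrarily.

\subsection{Related Work}

The closest work is by Assadi, Chen and Sun \cite{ACS}. They rule out deterministic
one-pass semi-streaming coloring with $\exp(\Delta^{o(1)})$ colors, using a blackboard
game in which the edges are partitioned and each player speaks once. We take from
them the idea of an adversary that adaptively chooses random inputs, and
Lemma~\ref{lem:moves} plays the role of their compression lemma. Their lower bound
does not extend to players who speak again: they obtain $O(\Delta^2)$ colors in two
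passes and $O(\Delta)$ colors in $O(\log\Delta)$ passes. The latter was improved
in \cite{CCZ}. Other work on partitioned edges bounds the total number of bits,
which is near-linear for randomized protocols \cite{KRZ,FM}. Randomized
$(\Delta+1)$-coloring with near-linear communication follows from palette
sparsification \cite{ACK}; see \cite{HJ} for general networks.

In the $\mathcal{LOCAL}$ model, $O(\Delta^2)$ colors take $O(\log^*n)$ rounds
\cite{Linial}, and deterministic one-round algorithms need $\Omega(\Delta^2)$ colors
\cite{Kuhn}. Balliu et al.~\cite{BBD} recently showed that deterministic
$O(\Delta)$-coloring needs
$\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta n\})$ rounds there. Their bound
comes from distances in high-girth graphs, so it does not apply when everyone hears
everyone. Blackboard lower bounds with edges known to one endpoint have been proved
for matching \cite{DNO,ANRW}, and were later extended to edges known to both
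\cite{AKZ}. The multi-round bounds of \cite{ANRW,AKZ} use a fixed hard distribution.
Our problem has none, since it is easy with randomness.

Lemma~\ref{lem:model} is an instance of the boosting proof of regularity by
Trevisan, Tulsiani and Vadhan \cite{TTV}, with tests that depend on the current
approximation as in multicalibration \cite{HKRR}. Our algorithms combine the
partition of \cite{HP} with a search for good hash functions, in the spirit of
\cite{CPS,ACS}.

\section{Deterministic Coloring on the Blackboard}
\label{sect:upper}

This section presents Algorithm \textsc{FilterCol}, which gives the upper bound. We
assume that $n$ is large and $b\ge\log^9n$. If $\Delta\ell\le b$, all lists can be
written in one round, so we also assume $\Delta\ell>b$. Set
\[
R=8\ell^3,\qquad L=R\ell,\qquad \Gamma=\lceil\Delta/L\rceil\le2\Delta/L,\qquad
B=\lfloor\sqrt b\rfloor,
\]
and let $j\le\ell$ be the least integer with $B^j\ge\Gamma$.

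A \textit{grouping} is a map $h:V\to\{1,\ldots,\Gamma\}$. The \textit{conflicts} of
$v$ under $h$ are the nodes $u\in A_v$ with $h(u)=h(v)$. The grouping is
\textit{good} for $v$ if there are at most $8L$ conflicts, and \textit{bad} otherwise.
The algorithm starts with a long sequence of groupings, most of which are good for
each node. In every round it shortens the sequence by a factor of $B$ and nearly
preserves this property.

\begin{algo}
\textbf{Input:} The lists $A_v$ and a number of rounds $r\ge2$\\
\textbf{Output:} A proper coloring, known to all nodes
{\small
\begin{enumerate}
\item All nodes compute the same sequence of $RB^j$ groupings (Lemma~\ref{lem:start}).
\item Repeat $\min\{r-1,j\}$ times: cut the sequence into $RB$ equal blocks; each node
writes how many groupings in each block are bad for it; replace the sequence by $R$
of its blocks (Lemma~\ref{lem:filter}).
\item If $r\le j$, each node writes the index of one good grouping and its conflicts
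under it. If $r>j$, it does so for all of its good groupings.
\item All nodes compute the same coloring from the blackboard (Lemma~\ref{lem:finish}).
\end{enumerate}}
\caption{\textsc{FilterCol}}
\end{algo}

The next three lemmas make random choices and apply a union bound to polynomially
many Chernoff--Hoeffding estimates. Suitable choices can therefore be found
deterministically in polynomial time by pessimistic estimators \cite{Raghavan}.

\begin{lemma}\label{lem:start}
There is a sequence of $M=RB^j$ groupings such that, on every input, at most a
quarter of them are bad for any given node.
\end{lemma}
\begin{proof}
Choose the groupings at random. Two given nodes share a group in more than
$2M/\Gamma$ of them with probability at most $e^{-M/(3\Gamma)}\le e^{-R/3}<n^{-2}$.
Fix a sequence in which this happens for no pair. A node then has at most
$2\Delta/\Gamma\le2L$ conflicts on average, and Markov's inequality applies.
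\end{proof}

\begin{lemma}\label{lem:filter}
In Step 2, one can select $R$ blocks, with repetition, so that no node's fraction
of bad groupings grows by more than $1/(4\ell)$.
\end{lemma}
\begin{proof}
For $R$ independent random blocks, a given node fails with probability at most
$e^{-2R/(4\ell)^2}=e^{-\ell}<1/n$. The condition involves only numbers on the
blackboard.
\end{proof}

As $j\le\ell$, at least half of the groupings left in Step 3 are good for each node.

\begin{lemma}\label{lem:finish}
(a) If each node reveals its conflicts under one good grouping from a sequence of
length $M'$, a coloring with $M'\Gamma(16L+1)$ colors can be computed.
(b) Suppose that the sequence has length $R$, at least half of it is good for each
node, and each node reveals its conflicts under all its good groupings. Then a
coloring with $130\Delta$ colors can be computed.
\end{lemma}
\begin{proof}
(a) Put two nodes in the same class if they use the same index and lie in the same
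group under that grouping. Every edge inside a class has been revealed. These edges
have an orientation of outdegree at most $8L$, so $16L+1$ colors suffice for each of
the $M'\Gamma$ classes.

(b) Assign to each node a random good index. For a node $v$ and an index good for
$v$, the expected number of its conflicts under that grouping which are assigned that
index is at most $8L\cdot2/R=16\ell$. The number exceeds $32\ell$ with probability at
most $e^{-16\ell/3}<1/(nR)$. Fix an assignment for which this never happens, and
proceed as in (a). This uses $R\Gamma(64\ell+1)\le130\Delta$ colors.
\end{proof}

A node writes $O(RB\ell)$ bits in each round of Step 2 and $O(RL\ell)=O(\ell^8)$ bits
in Step 3. Both are at most $b$. If $r\le j$, then
$M'=RB^{j-r+1}\le R\Gamma/B^{r-2}$, and Lemma~\ref{lem:finish}(a) gives
$O(\Delta^2/B^{r-2})$ colors. If $r>j$, Lemma~\ref{lem:finish}(b) applies. We obtain
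the following.

\begin{theorem}\label{thm:upper}
For large $n$, $b\ge\log^9n$ and $r\ge2$, there is a deterministic $r$-round
blackboard algorithm that uses $O(\Delta+\Delta^2/\lfloor\sqrt b\rfloor^{r-2})$ colors.
Each node writes at most $b$ bits per round and computes in polynomial time. With
$O(1+\log\Delta/\log b)$ rounds, $130\Delta$ colors suffice.
\end{theorem}

\section{Lower Bounds from Decoy Edges}
\label{sect:lower}

We now show that the palette cannot shrink much faster. Given a tournament on $V$,
write $v\to u$ for its arcs and $N^+(v)=\{u:v\to u\}$. An input is \textit{legal} if
its graph has maximum degree at most $\Delta$ and $A_v\subseteq N^+(v)$ for all $v$.
Thus the tournament says where each edge is stored.

\begin{theorem}\label{thm:lower}
For $n\ge\Delta^{20}$ there is a tournament on $V$ with the following property. If a
deterministic blackboard algorithm with bandwidth $b\ge\log n$ and $r\ge1$ rounds
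properly $q$-colors all legal inputs, then $q\ge\Delta^2/b^{100r}$.
\end{theorem}

Here is the plan. An adversary fixes the blackboard one round at a time. For every
coloring that might be output, it keeps the option of giving a typical node some
random neighbors of its own color without changing the blackboard. To keep this
option through a round, it gives each node \textit{decoy} neighbors drawn for many
colorings. A short message says little about most of them.

There are too many colorings for a union bound. The obstacle is real, since a node
can use its message to join a class in which it has no neighbors. We therefore protect
only a small set of approximate colorings, and we charge the loss from approximation
to an entropy. Both endpoints of a pair add to this entropy, but only the storing
endpoint causes a loss. As a result the total loss is a factor of about $\sqrt q$,
where the obvious estimate gives $q$. At the end a node can still be given about
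$\Delta/(\sqrt q\,b^{O(r)})$ neighbors of its own color, so this quantity must be small.

\subsection{Parameters and profiles}

We may assume $q\le n$. One more round lets all nodes write their colors. So it
suffices to prove $q\ge\Delta^2/b^{50r}$ for algorithms whose coloring is determined by
the blackboard. Suppose instead that $q<\Delta^2/b^{50r}$. Then $\Delta>b^{25r}$, and
$b\ge\ell\ge\max\{20,r\}$. Set
\[
Q=2q,\quad \gamma=\frac1{6r\ell},\quad k=\frac b\gamma+2,\quad
\tau=\Big\lceil\frac{2k}\gamma\Big\rceil,\quad d=\frac\Delta{4r},\quad
D=\frac{\gamma d}{2r\tau^r},\quad \varepsilon=\Delta^{-2}.
\]
Since $1/\gamma\le b^3$ and $\tau\le b^8$, we have
\begin{equation}\label{eq:par}
1\le\Delta/b^{14r}\le D\le\Delta,\qquad Q+1\le\Delta^2,\qquad
\tau^r,\ 1/\gamma,\ \ell^{25}\le\Delta,\qquad d\ge2\ell .
\end{equation}

We write $\E_u$ and $\E_{v,u}$ for averages over $V$ and $V\times V$, and $[\,\cdot\,]$
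for an indicator. Let $\ln^+x=\max\{\ln x,0\}$.

Let $\Lambda$ be the set of vectors in $[0,1]^Q$ whose coordinates are multiples of
$1/n$ and sum to at most $1$. A \textit{profile} is a family $\lambda=(\lambda_v)_{v\in V}$
of vectors in $\Lambda$ with $\E_v\lambda_v(z)\le1/Q$ for each coordinate $z$. It is a
fractional partial coloring with no large class. For $x,y\in\Lambda$ and a profile
$\lambda$, define
\[
W(x,y)=1+Q\langle x,y\rangle,\qquad
I(\lambda)=\E_{v,u}\,W(\lambda_v,\lambda_u)\ln W(\lambda_v,\lambda_u).
\]
Then $I(\lambda)\ge0$, and
\begin{equation}\label{eq:W}
1\le W(x,y)\le\Delta^2,\qquad \E_uW(x,\lambda_u)\le2 .
\end{equation}

\begin{lemma}\label{lem:tour}
There is a tournament such that for all $Q<\Delta^2$ and all profiles $\lambda,\mu$,
\[
\E_{v,u}[v\to u]\,\psi(v,u)\le\tfrac12\E_{v,u}\psi(v,u)+1,\quad\text{where}\quad
\psi(v,u)=W(\lambda_v,\lambda_u)\ln^+\frac{W(\lambda_v,\mu_u)}{W(\mu_v,\mu_u)} .
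\]
\end{lemma}
\begin{proof}
Orient the pairs at random. We have $0\le\psi\le\Delta^3$. So the left side is a sum of
at most $n^2/2$ independent terms in $[0,\Delta^3/n^2]$, and its mean is at most
$\frac12\E_{v,u}\psi$. By Hoeffding's inequality the claim fails for given
$Q,\lambda,\mu$ with probability at most $\exp(-4n^2/\Delta^6)$. There are at most
$\Delta^2(n+1)^{2n\Delta^2}\le\exp(3n\Delta^2\ell)$ triples, and $n\ge\Delta^8\ell$.
\end{proof}

Fix this tournament. It depends only on $n$ and $\Delta$.

For $g:V\to[0,\infty)$, let $T(g)$ be the random set that contains each $u$
independently with probability $1-e^{-g(u)/n}\le g(u)/n$. The union of independent
copies of $T(g)$ and $T(g')$ is distributed as $T(g+g')$. For a family $\mathcal O$ of
subsets of $V$, put $\partial_u\mathcal O(S)=[S\cup\{u\}\in\mathcal O]-[S\in\mathcal O]$.
The derivative of $\PROB(T(g)\in\mathcal O)$ with respect to $g(u)$ is
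$\frac1n\E\,\partial_u\mathcal O(T(g))$. Integrating along a segment gives
\begin{equation}\label{eq:hybrid}
|\PROB(T(g')\in\mathcal O)-\PROB(T(g)\in\mathcal O)|\le
\max_{S\subseteq V}\big|\E_u\,(g'(u)-g(u))\,\partial_u\mathcal O(S)\big| .
\end{equation}

\subsection{The invariant}

A \textit{state after $i$ rounds}, for $0\le i\le r$, consists of lists $A_v$ and
\textit{pools} $P_v$ with $A_v\subseteq P_v\subseteq N^+(v)$. Each pool has at most $id$
nodes, and each node lies in at most $id$ pools. Since $rd=\Delta/4$, the lists form a
legal input. The input stays legal if one list $A_v$ is replaced by any subset of
$N^+(v)$ of size at most $\Delta/2$.

Run the algorithm for $i$ rounds on this input. Let $\mathcal F_v$ be the family of
lists $A\subseteq N^+(v)$, $|A|\le\Delta/2$, with which $v$ would have written the same
strings on seeing the same blackboard. Any legal input with lists from the families
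$\mathcal F_v$ produces the same first $i$ rounds. A set $T$ is \textit{insertable at
$v$} if $T\cup Z\in\mathcal F_v$ for some $Z\subseteq P_v$.

\begin{lemma}\label{lem:inv}
For each $0\le i\le r$ there is a state after $i$ rounds, together with functions
$\kappa^\lambda,g^\lambda:V\times V\to[0,\infty)$ for every profile $\lambda$, such that:
\begin{itemize}
\item[(i)] $D\Delta^{-2i}\le\kappa^\lambda\le D$. If $v\to u$ then
$g^\lambda(v,u)\ge\kappa^\lambda(v,u)W(\lambda_v,\lambda_u)$, and otherwise
$g^\lambda(v,u)=0$. Every row and column of $g^\lambda$ has average at most $2(i+1)D$.
\item[(ii)] $\E_{v,u}[v\to u]\,W(\lambda_v,\lambda_u)\ln\big(D/\kappa^\lambda(v,u)\big)
\le I(\lambda)/4+3i$.
\item[(iii)] For a sequence $\sigma$ of profiles, let
$g^\sigma_v(u)=\sum_{\lambda\in\sigma}g^\lambda(v,u)$. If $\sigma$ has length at most
$\tau^{r-i}$, then
$\E_v\PROB\big(T(g_v^\sigma)\text{ is not insertable at }v\big)\le(5i+1)\gamma$.
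\end{itemize}
\end{lemma}

The function $\kappa^\lambda$ is the rate at which neighbors of the same color can still
be inserted, and (ii) bounds how far it has dropped. For $i=0$, take empty lists and
pools, $\kappa^\lambda=D$, and $g^\lambda(v,u)=[v\to u]\,D\,W(\lambda_v,\lambda_u)$. Parts
(i) and (ii) are immediate. In (iii), the set $T(g^\sigma_v)\subseteq N^+(v)$ has
expected size at most $2D\tau^r\le\gamma\Delta/2$, and it is insertable whenever its
size is at most $\Delta/2$. Markov's inequality gives (iii).

\subsection{Fixing one round}

Assume Lemma~\ref{lem:inv} for $i-1$. In this subsection $A_v$, $P_v$, $\mathcal F_v$,
$\kappa$ and $g$ refer to the state after $i-1$ rounds. Put $t=\tau^{r-i}$, and let
$\delta=(5i-4)\gamma$ be the current bound in (iii).

For $A\in\mathcal F_v$, let $m_v(A)$ be the string that $v$ writes in round $i$ with list
$A$, provided that it has at most $b/\gamma$ bits. Otherwise let $m_v(A)$ be the symbol
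\textsf{long}. A \textit{move} at $v$ is a pair $(A,P)$ with $A\in\mathcal F_v$,
$A\cup P_v\subseteq P\subseteq N^+(v)$ and $|P\setminus P_v|\le d$. For example,
$(A_v,P_v)$ is a move. The sets left \textit{open} by a move are
\[
\mathcal O_v(A,P)=\{T:\ \text{for some }Z\subseteq P,\ \ T\cup Z\in\mathcal F_v
\text{ and }m_v(T\cup Z)=m_v(A)\}.
\]

Before choosing any move, we find a small set of profiles that can stand in for all
others. Let $\mu$ be a profile. For $v\in V$ and $x\in\Lambda$, write $a(u)=W(x,\mu_u)$ and
$c(u)=W(\mu_v,\mu_u)$. The \textit{tests} of $\mu$ are the following functions of $u$,
over all choices of $v$ and $x$:
\begin{itemize}
\item[(T1)] $[v\to u]\,\kappa^\mu(v,u)\min\{1,c(u)/a(u)\}\,\partial_u\mathcal O(S)$, where
$\mathcal O=\mathcal O_v(A,P)$ for a move at $v$, and $|S|\le\Delta/2$;
\item[(T2)] $[v\to u]\ln(D/\kappa^\mu(v,u))$ and $[u\to v]\ln(D/\kappa^\mu(u,v))$;
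\item[(T3)] $\ln c(u)$, $a(u)/c(u)$ and $c(u)/a(u)$.
\end{itemize}
By (\ref{eq:par}), (\ref{eq:W}) and (i), every test has absolute value at most
$\Delta^2$. In a move $|A|,|P|\le\Delta/4$, so $\mu$ has at most $6n(n+1)^{Q+\Delta}$ tests.

\begin{lemma}\label{lem:model}
There is a set $\mathcal L$ of at most $\exp(2\Delta^{15})$ profiles with the following
property. Every profile $\lambda$ has a \emph{model} $\mu\in\mathcal L$ such that, for
all tests $h$ of $\mu$ and all $y\in\Lambda$,
\begin{equation}\label{eq:model}
\big|\E_u\,h(u)\big(W(y,\lambda_u)-W(y,\mu_u)\big)\big|\le\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta=\Delta^{-6}$. Let $\mathcal K$ be the compact convex set obtained by dropping
the condition on multiples of $1/n$ from the definition of a profile. We use the
Euclidean norm $\|\mu\|^2=\E_u\sum_z\mu_u(z)^2$.

Start with $\mu=0$. Suppose that there are a test $h$ of $\mu$, a coordinate $z$ and a
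sign such that $f=\pm h/\Delta^2$ satisfies $\E_uf(u)(\lambda_u(z)-\mu_u(z))>\eta$. Add
$\eta f(u)$ to each $\mu_u(z)$, project onto $\mathcal K$, and round all coordinates down
to multiples of $1/n$. The result is a profile. Repeat while possible.

The addition lowers $\|\lambda-\mu\|^2$ by at least $2\eta^2-\eta^2$, and the projection
does not raise it. Rounding subtracts from $\mu$ a vector $e$ with
$0\le e\le\min\{\mu,1/n\}$ in every coordinate. This changes $\|\lambda-\mu\|^2$ by
$2\langle\lambda,e\rangle-2\langle\mu,e\rangle+\|e\|^2\le2/n\le\eta^2/2$. Initially
$\|\lambda-\mu\|^2\le1$, so the process stops within $2\Delta^{12}$ steps. At that point
the left side of (\ref{eq:model}) is at most $Q\Delta^2\eta\le\varepsilon$.

The final $\mu$ is determined by the tests, coordinates and signs used. Each step
offers at most $12Qn(n+1)^{Q+\Delta}+1\le\exp(\Delta^3)$ choices, including that of
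stopping. Let $\mathcal L$ be the set of possible results.
\end{proof}

\begin{lemma}\label{lem:moves}
There are moves $(A_v',P_v')$, $v\in V$, such that each node lies in at most $d$ of the
sets $P_v'\setminus P_v$, and every sequence $\sigma$ of at most $t$ profiles from
$\mathcal L$ satisfies
\begin{equation}\label{eq:fail}
\E_v\PROB\big(T(g^\sigma_v)\notin\mathcal O_v(A_v',P_v')\big)\le\delta+3\gamma .
\end{equation}
\end{lemma}
\begin{proof}
A \textit{strategy} gives each $v$ a distribution on its moves, such that each node lies
in at most $\gamma d$ of the sets $P'_v\setminus P_v$ in expectation. Strategies form a
compact convex set. Call the expected left side of (\ref{eq:fail}) the \textit{failure}
of the strategy on $\sigma$. It is linear in the strategy. We first show that for every
distribution $\pi$ on the sequences $\sigma$, some strategy has average failure at most
$\delta+2\gamma$.

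Fix $v$. For each set $U$ insertable at $v$, fix a list $A(U)=U\cup Z\in\mathcal F_v$ with
$Z\subseteq P_v$, and put $M(U)=m_v(A(U))$. For other sets put $M(U)=\bot$. The function
$M$ takes at most $2^k$ values.

Draw $\sigma_0,\ldots,\sigma_\tau$ independently from $\pi$, and then draw independent sets
$T_j\sim T(g_v^{\sigma_j})$. For $\xi\in\{0,1\}^{\{0,\ldots,\tau\}}$, let $U_\xi$ be the union
of the $T_j$ with $\xi_j=1$. Choose $\xi$ uniformly subject to $\xi_0=0$. If
$M(U_\xi)\ne\bot$ and $|T_1\cup\cdots\cup T_\tau|\le d$, play
\[
A_v'=A(U_\xi),\qquad P_v'=P_v\cup T_1\cup\cdots\cup T_\tau .
\]
Otherwise play the default move $(A_v,P_v)$. The sets $T_1,\ldots,T_\tau$ are the decoys.
The move is independent of $(\sigma_0,T_0)$, so the average failure equals
$\E_v\PROB(T_0\notin\mathcal O_v(A_v',P_v'))$.

By the column bound in (i), a given node lies in at most $\tau t\cdot2iD\le\gamma d$ decoy
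sets in expectation, counted over all $v$. So we have defined a strategy. By the row
bound and Markov's inequality, the decoys of $v$ contain more than $d$ nodes with
probability at most $\gamma$. Given $\xi$ and the $\sigma_j$, the set $U_\xi$ is distributed
as $T(g_v^{\sigma'})$, where $\sigma'$ concatenates the $\sigma_j$ with $\xi_j=1$. This
sequence has length at most $\tau t$, and its distribution does not depend on $v$. So (iii)
gives $\E_v\PROB(M(U_\xi)=\bot)\le\delta$. On average over $v$, the default is thus needed
with probability at most $\delta+\gamma$.

Now fix $T_0,\ldots,T_\tau$, and partition the whole cube into at most $2^k$ cells by the
value of $M(U_\xi)$. Let $C(\xi)$ be the cell of $\xi$, and let $J(\xi)$ be the set of
coordinates that are constant on it. Then $|C(\xi)|\le2^{\tau+1-|J(\xi)|}$. For $\xi$
uniform on the whole cube,
\[
\E|J(\xi)|\le\E\log\big(2^{\tau+1}/|C(\xi)|\big)\le k ,
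\]
since the middle term is the entropy of the partition. The pairs $(T_j,\xi_j)$ are now
independent and identically distributed, so $\PROB(0\in J(\xi))\le k/(\tau+1)$. Hence
$\PROB(0\in J(\xi)\mid\xi_0=0)\le2k/(\tau+1)\le\gamma$.

Suppose that the default is not needed and $0\notin J(\xi)$. Then some $\xi'\in C(\xi)$
has $\xi'_0=1$. The list $A(U_{\xi'})$ is the union of $T_0$ and a subset of $P_v'$, and it
has the same value of $m_v$ as $A_v'$. So $T_0\in\mathcal O_v(A_v',P_v')$. The average
failure is therefore at most $\delta+2\gamma$.

By the minimax theorem, a single strategy has failure at most $\delta+2\gamma$ on every
$\sigma$. Draw the moves from it, independently for different nodes. By Hoeffding's
inequality, a given $\sigma$ violates (\ref{eq:fail}) with probability at most
$\exp(-2\gamma^2n)\le\exp(-2\Delta^{18})$. There are at most
$(|\mathcal L|+1)^t\le\exp(3\Delta^{16})$ sequences. Since $\gamma\le1/6$, a Chernoff bound
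shows that a given node enters more than $d$ pools with probability at most
$2^{-d}\le n^{-2}$. Some outcome avoids all these events.
\end{proof}

The lists $A_v'$ and pools $P_v'$ form the state after $i$ rounds. It remains to define the
new functions. Let $\lambda$ be a profile, and fix a model $\mu$ for it. Suppressing the
arguments $(v,u)$, write
\[
w=W(\lambda_v,\lambda_u),\quad a=W(\lambda_v,\mu_u),\quad a'=W(\mu_v,\lambda_u),\quad
c=W(\mu_v,\mu_u),
\]
and set
\[
\hat\kappa^\lambda=\kappa^\mu\min\{1,c/a\},\qquad
\hat g^\lambda=g^\mu+[v\to u]\,\hat\kappa^\lambda\,(w-a).
\]

\begin{lemma}\label{lem:step}
The new state and the functions $\hat\kappa^\lambda,\hat g^\lambda$ satisfy (i) and (iii).
\end{lemma}
\begin{proof}
The bounds on $\hat\kappa^\lambda$ follow from (\ref{eq:W}). If $v\to u$, then
$g^\mu\ge\kappa^\mu c\ge\hat\kappa^\lambda a$, and so $\hat g^\lambda\ge\hat\kappa^\lambda w$.
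Otherwise $\hat g^\lambda=0$. Also $\hat g^\lambda\le g^\mu+Dw$, so the bound on row and
column averages grows by at most $2D$. This proves (i).

Let $\sigma$ be a sequence of at most $t$ profiles, and let $\sigma'$ be the sequence of
their models. Fix $v$, and let $\mathcal O=\mathcal O_v(A_v',P_v')$. For $\lambda\in\sigma$ with
model $\mu$, and for every $S\subseteq V$,
\[
\big|\E_u\big(\hat g^\lambda(v,u)-g^\mu(v,u)\big)\,\partial_u\mathcal O(S)\big|\le\varepsilon .
\]
If $|S|\le\Delta/2$, this is (\ref{eq:model}) for (T1) with $x=y=\lambda_v$. If
$|S|>\Delta/2$, then $\partial_u\mathcal O(S)=0$. By (\ref{eq:hybrid}), the probabilities that
$T(\hat g_v^\sigma)$ and $T(g_v^{\sigma'})$ lie in $\mathcal O$ differ by at most
$t\varepsilon\le\gamma$.

The new input is legal, so the bandwidth bound leaves at most $\gamma n$ nodes with
$m_v(A_v')=\textsf{long}$. At all other nodes, $\mathcal O$ is exactly the family of sets
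insertable in the new state. Together with (\ref{eq:fail}), this gives the bound
$\delta+5\gamma=(5i+1)\gamma$ in (iii).
\end{proof}

\begin{lemma}\label{lem:entropy}
The functions $\hat\kappa^\lambda$ satisfy (ii).
\end{lemma}
\begin{proof}
All averages here are over $(v,u)$. We have
$\ln(D/\hat\kappa^\lambda)=\ln(D/\kappa^\mu)+\ln^+(a/c)$.

For the first term, fix $v$ and apply (\ref{eq:model}) to the first test in (T2), with
$y=\lambda_v$. This replaces the weight $w$ by $a$. Then fix $u$ and apply it, in the variable
$v$, to the second test in (T2), with $y=\mu_u$. This replaces $a$ by $c$. Using (ii) for
$\mu$,
\begin{equation}\label{eq:first}
\E\,[v\to u]\,w\ln(D/\kappa^\mu)\le I(\mu)/4+3(i-1)+2\varepsilon .
\end{equation}

For the second term, the tests (T3) and the bound (\ref{eq:W}) give
\[
\E\,w\ln c\ge I(\mu)-2\varepsilon,\qquad
\E\,\frac ca\,w\le\E\,c+\varepsilon\le2+\varepsilon,\qquad
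\E\,\frac ac\,a'\le\E\,a+\varepsilon\le2+\varepsilon .
\]
The first estimate uses the same two replacements as above. The second replaces $w$ by $a$,
with $x=y=\lambda_v$. The third replaces $a'$ by $c$, with $x=\lambda_v$ and $y=\mu_v$.

Exchanging $v$ and $u$ fixes $w$ and $c$ and exchanges $a$ and $a'$. Using $\ln X\le X-1$ and
$w\ge1$, we get
\begin{align*}
2\,\E\,w\ln\frac ac
&=\E\,w\ln\frac{aa'}{c^2}
=I(\lambda)-\E\,w\ln c+\E\,w\ln\frac{aa'}{cw}\\
&\le I(\lambda)-I(\mu)+2\varepsilon+\E\,\frac{aa'}c-\E\,w
\le I(\lambda)-I(\mu)+1+3\varepsilon .
\end{align*}
Since $\ln^+(a/c)\le\ln(a/c)+c/a$, it follows that
$\E\,w\ln^+(a/c)\le(I(\lambda)-I(\mu))/2+3$. Lemma~\ref{lem:tour} now gives
\[
\E\,[v\to u]\,w\ln^+(a/c)\le(I(\lambda)-I(\mu))/4+5/2 .
\]
Adding (\ref{eq:first}) proves (ii).
\end{proof}

This completes the induction, and with it the proof of Lemma~\ref{lem:inv}.

\subsection{Proof of Theorem~\ref{thm:lower}}

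Take the state after $r$ rounds and the $q$-coloring determined by its blackboard. Cut the
color classes into blocks of $s=\lfloor n/Q\rfloor\ge\Delta^{18}$ nodes. At most $qs\le n/2$
nodes are left over, so there are at least $q$ full blocks. Keep exactly $q$ of them. Let
$\lambda_v$ be the $z$-th unit vector if $v$ is in the $z$-th block, and $0$ if $v$ is in no
block. Then $\lambda$ is a profile. Write $\kappa=\kappa^\lambda$.

The weight $W(\lambda_v,\lambda_u)$ equals $Q+1$ inside blocks and $1$ elsewhere. So
$I(\lambda)=\rho\ln(Q+1)$, where $\rho=(Q+1)qs^2/n^2$. Call an arc of the tournament
\textit{inner} if it lies inside a block. There are $\rho'n^2/(Q+1)$ inner arcs, where
$\rho'=\frac\rho2(1-\frac1s)\ge\frac15$. All terms on the left of (ii) are nonnegative, so we
may keep only the inner arcs. For a uniformly random inner arc, this gives
\begin{equation}\label{eq:large}
\E\ln\frac D\kappa\le\frac{\rho\ln(Q+1)/4+3r}{\rho'}\le\frac12\ln(Q+1)+16r .
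\end{equation}

On the other hand, a set insertable at $v$ cannot contain the head of an inner arc leaving
$v$. If it did, some legal input would have the same blackboard and a monochromatic edge.
Call $v$ \textit{heavy} if $\kappa$ sums to at least $n/(Q+1)$ over the inner arcs leaving
$v$. By (i), the set $T(g_v^\lambda)$ then contains the head of such an arc with probability
at least $1-1/e>1/2$. By (iii), at most $2(5r+1)\gamma n\le2n/\ell$ nodes are heavy. The
number of inner arcs with $\kappa>\ell$ is therefore at most
\[
\frac{2n}\ell\cdot s+n\cdot\frac n{(Q+1)\ell}\le\frac{4n^2}{(Q+1)\ell},
\]
which is at most a $20/\ell$ fraction of all inner arcs. On every arc
$\ln\kappa\le\ln\Delta\le\ell/20$. So a random inner arc has $\E\ln\kappa\le\ln\ell+1$.

Combining this with (\ref{eq:large}) gives $\ln D\le\frac12\ln(Q+1)+\ln\ell+17r$. By
(\ref{eq:par}) and $b\ge\ell\ge20$,
\[
3q\ge Q+1\ge\frac{D^2}{\ell^2e^{34r}}\ge\frac{\Delta^2}{b^{42r}} .
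\]
This contradicts $q<\Delta^2/b^{50r}$ and proves the theorem.\qed

\medskip\noindent
Theorems~\ref{thm:upper} and \ref{thm:lower} together determine the round complexity.

\begin{corollary}
Fix $\alpha>0$. Let $n\ge\Delta^{20}$ be large, $b\ge\log^9n$, and
$130\Delta\le q\le\Delta^{2-\alpha}$. When each edge is stored once, deterministic
$q$-coloring with bandwidth $b$ takes $\Theta(1+\log\Delta/\log b)$ blackboard rounds.
\end{corollary}

\section{Coloring with a Light Shuffle in MapReduce}

A machine that holds many lists can pool their bandwidth. The next theorem shows that the
number of rounds is governed by the shuffle volume per machine.

\begin{theorem}\label{thm:mr}
Fix $0<c\le1/20$ and $0<\alpha<1$. Let $n$ be large, $\Delta=\lfloor n^c\rfloor$,
$\Delta^{20}\le p\le n$, $n\log^4n\le K\le n^2$, and $130\Delta\le q\le\Delta^{2-\alpha}$. When
each edge is stored once, deterministic $q$-coloring with $p$ machines and shuffle volume $K$
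takes $\Theta(\log n/\log(K/p))$ MapReduce rounds. The lower bound allows unlimited local
memory and computation. The algorithm computes in polynomial time and uses one machine that
receives up to $K$ words.
\end{theorem}
\begin{proof}
For the lower bound, pick one node from each machine. Put an arbitrary legal input on these
$p$ nodes and a fixed graph on the rest. (If $p\le n/2$, the fixed graph can be a union of
cliques, so that the input has $\Theta(n^{1+c})$ edges as in \cite{HP}.) Each chosen node
simulates its machine and writes every outgoing word, with its destination, on a blackboard.
One more round publishes the colors of the chosen nodes. So $r$ MapReduce rounds give $r+1$
blackboard rounds on $p\ge\Delta^{20}$ nodes, with bandwidth $O((K/p)\log n)\le(K/p)^2$.
Theorem~\ref{thm:lower} yields $200(r+1)\log(K/p)\ge\alpha\log\Delta$.

For the upper bound we use a standard consequence of the Chernoff bound for expander walks
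\cite{Gillman}. Given a set $\mathcal H$ of size $\mathrm{poly}(n)$, one can construct in
polynomial time a sequence of $\mathrm{poly}(n)$ tuples in $\mathcal H^R$, with $R=O(\log n)$,
that has the following property. For every subset of $\mathcal H$ of density at most $1/4$,
less than a $1/n$ fraction of the tuples have more than half of their entries in the subset.

Define $L$, $\Gamma$ and good groupings as in Section~\ref{sect:upper}, with this value of $R$.
Let $\mathcal H$ be a universal family of $O(n^2)$ groupings. By Markov's inequality, at most a
quarter of $\mathcal H$ is bad for any node. A node \textit{rejects} a tuple if more than half
of its entries are bad for that node. The average number of rejections per tuple is less
than $1$.

We keep an interval of tuples on which this average is less than $1$. Cut the interval into
$\Theta(K/p)$ nearly equal parts, or into single tuples if it is shorter than that. Each machine
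sends to a coordinator the total number of rejections by its nodes in each part. The coordinator
announces a part with the least average. After $O(\log n/\log(K/p))$ such steps one tuple
remains, and no node rejects it. The machines send the coordinator the conflicts of each node
under its good entries of this tuple. That is $O(nRL)=O(n\log^3n)$ words. The coordinator
finishes by Lemma~\ref{lem:finish}(b), whose proof uses only $L=R\ell\le\Delta$.
\end{proof}

The random partition of \cite{HP} needs $O(1)$ rounds throughout this range. The gap is widest
when there are many small machines.

\begin{corollary}
Let $\Delta=\lfloor n^c\rfloor$ with $0<c\le1/20$, and let each edge be stored once. With
$n/\mathrm{poly}(\log n)$ machines and shuffle volume $n\cdot\mathrm{poly}(\log n)$,
deterministic $O(\Delta)$-coloring needs $\Omega(\log n/\log\log n)$ MapReduce rounds.
\end{corollary}

\section{Conclusions}

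The random partition in \textsc{HighDegCol} lets many machines agree at once on a grouping that
suits all of them. When each edge is stored once and $\Delta\le n^{1/20}$, our results show that
a deterministic algorithm can do essentially no better than to search for such groupings.

The main case left open is that of edges known to both endpoints, as in the usual Broadcast
Congested Clique. Algorithm \textsc{FilterCol} works there. The lower bound does not, because a
decoy edge would change what its other endpoint writes, and the moves in Lemma~\ref{lem:moves}
could no longer be chosen independently.

We have not tried to optimize the condition $\Delta\le n^{1/20}$, and we do not know the tradeoff
for $\Delta$ close to $n$. Finally, the lower bound applies to $(\Delta+1)$-coloring, but our
algorithms use more colors. Can $\Delta+1$ colors be reached deterministically in the same number
of rounds?

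\end{document}
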